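# WHICH EQUILIBRIA DOES THE BARRIER METHOD FIND?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regularized logarithmic barrier method for a smooth non-monotone equilibrium problem with finitely many convex constraints, in finite dimensions or, under a Gårding condition, in a Hilbert space. We prove that a regular solution is the end of a regular central path for some strongly convex regularizer if and only if its index is $+1$. If its reduced Jacobian is also non-symmetric, a quadratic regularizer suffices and the barrier parameter decreases monotonically. For finite two-player games, the index criterion remains valid when each player has a separate regularizer. For problems on a box with strategic complements, separate regularizers reach exactly those regular solutions that are stable.

2020 *Mathematics Subject Classification.* 90C33, 90C51, 47J20, 65H20, 91A10.

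*Key words and phrases.* Equilibrium problems, non-monotone bifunctions, barrier method, central path, index, equilibrium selection.

## 1. Introduction

Let $h_1,\dots,h_m$ be convex functions on a real Hilbert space $E$, and set
$$D=\{x: h_i(x)\le 0\ \ \forall i\},\qquad D^0=\{x: h_i(x)<0\ \ \forall i\}.$$
Given a bifunction $\phi$ that vanishes on the diagonal, the equilibrium problem (EP) asks for $x^*\in D$ with
$$\phi(x^*,y)\ge 0\quad \forall y\in D. \tag{1.1}$$
The regularized barrier method adds a convex function $\mu$ to a barrier $B$. With $\widetilde B=B+\mu$ and $\tau>0$, it seeks $x_\tau\in D^0$ such that
$$\phi(x_\tau,y)+\tau\big(\widetilde B(y)-\widetilde B(x_\tau)\big)\ge 0\quad\forall y\in D^0. \tag{1.2}$$

Bianchi, Konnov and Pini [4] justified this method in reflexive Banach spaces without monotonicity. Under their coercivity and semicontinuity conditions, (1.2) is solvable, and the weak limit points of its solutions as $\tau\downarrow0$ solve (1.1). Both problems may have many solutions, however, and their theorem does not say which one is found.

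The natural implementation starts at the minimizer of $\widetilde B$, which corresponds to $\tau=\infty$, and follows the curve of solutions of (1.2) issuing from it. This curve is the *central path*. By classical orientation arguments, a regular path of this kind cannot end at a regular solution of index $-1$; see [1, 6, 14]. Solutions of index $+1$ can be missed as well. For the linear tracing procedure in two-player games, this happens even when the starting point is varied generically [2]. The converse would be easy if $\nabla\widetilde B$ could be replaced by an arbitrary vector field, but a barrier method can only add a convex function.

We show that, for smooth data and the logarithmic barrier, the index is the only obstruction. Every regular solution of index $+1$ is the end of a regular central path for some strongly convex $\mu$ (Theorem 4.3). In infinite dimensions we assume a Gårding condition. The path takes different forms in optimization and in other equilibrium problems. In optimization, the least possible number of turning points of $\tau$ is the Morse index of the solution. Any asymmetry of the reduced Jacobian, however small, allows a quadratic $\mu$ and no turning points.

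We then require that each player of a game be regularized separately. For finite two-player games the criterion is unchanged (Theorem 5.1). For scalar strategies with strategic complements, the regular solutions that can be reached are exactly the stable ones (Theorem 5.2). Consequently, the index criterion for separate regularizers fails on an open set of four-player games.

## 2. Basic preliminaries

Smooth means $C^\infty$. A bounded operator $M$ on a Hilbert space $X$ is called

(a) *positive definite* on a subspace if $\langle My,y\rangle\ge c\|y\|^2$ there for some $c>0$, with no symmetry required;

(b) a *Gårding operator* if it is positive definite on a closed subspace $X_0$ of finite codimension.

In case (b), write $M$ in blocks with respect to $X_0\oplus X_0^\perp$. The block $M_{00}$ is invertible, and we set
$$\widehat M=M_{11}-M_{10}M_{00}^{-1}M_{01},\qquad \operatorname{sgn}M=\operatorname{sign}\det\widehat M .$$
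An empty determinant equals $1$. Passing to a smaller $X_0$ multiplies $\det\widehat M$ by the determinant of a Schur complement of $M_{00}$. That complement is positive definite, so $\operatorname{sgn}M$ does not depend on $X_0$.

We have $\operatorname{sgn}M\neq0$ exactly when $M$ is invertible. In finite dimensions, every operator is Gårding and $\operatorname{sgn}M=\operatorname{sign}\det M$. The *Morse index* of a self-adjoint Gårding operator is the dimension $k$ of its negative spectral subspace. It is finite, and $\operatorname{sgn}M=(-1)^k$ if $M$ is invertible.

Our standing assumptions are the following.

**(B1)** *The functions $h_i:E\to\mathbb R$ are smooth and convex, and $D^0\ne\emptyset$. The bifunction $\phi:E\times E\to\mathbb R$ is smooth, $\phi(x,x)=0$, and $\phi(x,\cdot)$ is convex.*

**(B2)** *With $F(x)=\nabla_y\phi(x,y)|_{y=x}$, the derivative $F'(x)$ is a Gårding operator for every $x\in D$.*

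Condition **(B2)** is automatic in finite dimensions. It also holds whenever $F'(x)$ is a compact perturbation of a positive definite operator.

A point $x^*\in D$ solves (1.1) if and only if there is $\lambda^*\ge0$ with
$$F(x^*)+\sum_i\lambda_i^*\nabla h_i(x^*)=0,\qquad \lambda_i^*h_i(x^*)=0\quad\forall i. \tag{2.1}$$
Let $\mathcal I=\{i:h_i(x^*)=0\}$, let $T$ be the orthogonal complement of $\{\nabla h_i(x^*):i\in\mathcal I\}$, and let $P$ be the orthogonal projection onto $T$. The *reduced Jacobian* is the Gårding operator
$$A=P\,(F'(x^*)+Q)|_T,\qquad\text{where } Q=\sum_i\lambda_i^*\nabla^2h_i(x^*).$$
The solution is *regular* if the active gradients are linearly independent, $\lambda_i^*>0$ for $i\in\mathcal I$, and $A$ is invertible. Its *index* is then $\operatorname{ind}(x^*)=\operatorname{sgn}A$.

Let $\Theta:X\times\mathbb R\to X$ be smooth. A *regular arc* of $\Theta$ is a smooth embedding $\ell\mapsto(z(\ell),s(\ell))$ of $[0,1]$ into $\Theta^{-1}(0)$ such that

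- $s(0)=0$, $s(1)=1$, and $0<s(\ell)<1$ otherwise;
- along the arc, $\Theta'$ is surjective and has a one-dimensional kernel;
- $\partial_z\Theta$ is invertible at both ends.

Such an arc is a whole connected component of $\Theta^{-1}(0)\cap\{0\le s\le1\}$, and $\dot s>0$ at both ends. A *turning point* is a point with $\dot s=0$. It is *simple* if $\ddot s\ne0$.

**Lemma 2.1.** *Suppose that $\Theta_\varepsilon\to\Theta$ in $C^2$, uniformly on a neighborhood of a regular arc of $\Theta$. Then $\Theta_\varepsilon$ has a nearby regular arc for small $\varepsilon$. If all turning points are simple, they remain simple and their number is unchanged. If the old end point at $s=1$ is a zero of $\Theta_\varepsilon$, it is also the new end point.*

*Proof.* Prolong the arc $\gamma$ slightly beyond its ends. On the hyperplane through $\gamma(\ell)$ orthogonal to $\dot\gamma(\ell)$, the derivative of $\Theta$ is an isomorphism, with inverse bounded uniformly in $\ell$. The implicit function theorem gives a unique nearby zero $\gamma_\varepsilon(\ell)$ of $\Theta_\varepsilon$ in this hyperplane, and $\gamma_\varepsilon\to\gamma$ in $C^2$. Since $\dot s>0$ at the ends, we can cut $\gamma_\varepsilon$ at $s=0$ and $s=1$. The remaining requirements are open conditions. The last assertion follows from local uniqueness of the zero at $s=1$. □

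## 3. The linear problem

A *regularizer* on a Hilbert space is a smooth function whose Hessian is everywhere bounded below by $cI$, for one constant $c>0$. In this section, $A$ is a Gårding operator on a Hilbert space $T$ with $\operatorname{sgn}A=1$. We construct a regularizer $\rho$ on $T$ for which
$$\Theta(y,s)=(1-s)\nabla\rho(y)+sAy \tag{3.1}$$
has a regular arc.

Call an operator $A$ *scalable* if there is a self-adjoint positive definite $H$ such that $A+\tau H$ is invertible for all $\tau\ge0$. In that case $\rho(y)=\frac12\langle Hy,y\rangle$ gives the regular arc $y\equiv0$, which has no turning points. Positive definite operators are scalable. The next lemma uses separation of scales, as in Fisher and Fuller [8].

**Lemma 3.1.** *Let $T=T_1\oplus T_2$ be an orthogonal decomposition. If $A_{11}$ and $\widehat A=A_{22}-A_{21}A_{11}^{-1}A_{12}$ are scalable, then so is $A$.*

*Proof.* Let $H_1,H_2$ be the corresponding operators, and put $H=\operatorname{diag}(\eta H_1,H_2)$ with $\eta>0$. The inverse of $A_{11}+\tau\eta H_1$ is bounded independently of $\tau$ and $\eta$. Hence the Schur complement
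$$\tau H_2+A_{22}-A_{21}(A_{11}+\tau\eta H_1)^{-1}A_{12}$$
is invertible for $\tau\ge\tau_0$, where $\tau_0$ does not depend on $\eta$. On $[0,\tau_0]$ it converges uniformly to $\widehat A+\tau H_2$ as $\eta\to0$. It is therefore invertible there too when $\eta$ is small. □

**Lemma 3.2.** *If $\operatorname{sgn}A=1$ and $A$ is not self-adjoint, then $A$ is scalable.*

*Proof.* We use the fact that $\widehat A^{-1}$ is the compression of $A^{-1}$ to $T_2$. Let $S=(A+A^*)/2$.

*Step 1: $\dim T=2$.* Suppose that $S$ has a positive eigenvalue, and take a corresponding eigenline as $T_1$. Then $A_{11}$ and $\widehat A$ are positive numbers, so Lemma 3.1 applies.

Otherwise $S$ has eigenvalues $-a,-b\le0$, and $A-S$ has off-diagonal entries $\pm d$ with $d\ne0$. For $H=\eta I-S$,
$$\det(A+\tau H)=\big((\tau-1)a+\tau\eta\big)\big((\tau-1)b+\tau\eta\big)+d^2 .$$
This is positive for $\tau\ge1$. On $[0,1]$ it converges uniformly to $ab(\tau-1)^2+d^2>0$ as $\eta\to0$. So a small $\eta>0$ works.

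*Step 2: $3\le\dim T<\infty$.* We argue by induction on the dimension. Both skew forms $K=A-A^*$ and $K'=A^{-1}-(A^{-1})^*$ are nonzero. Among subspaces of any fixed dimension at least two, those on which a nonzero skew form vanishes identically form a closed nowhere dense set.

If $S$ has a positive eigenvalue, we can therefore choose a line $T_1$ such that $A_{11}>0$ and $K'$ does not vanish on $T_2$. Then $\widehat A$ is non-symmetric and has positive determinant, so it is scalable by induction.

If $S\le0$, choose a plane $T_1$ on which $K$ does not vanish. When $\dim T\ge4$, require also that $K'$ does not vanish on $T_2$. Then $\det A_{11}>\det S_{11}\ge0$, and $A_{11}$ is scalable by Step 1. The operator $\widehat A$ has positive determinant and is either a number or non-symmetric, so it is scalable too. In both cases Lemma 3.1 applies.

*Step 3: $\dim T=\infty$.* Choose $u,v$ with $\langle A^{-1}u,v\rangle\ne\langle A^{-1}v,u\rangle$. Let $T_1$ be a closed subspace of finite codimension, orthogonal to $u$ and $v$, on which $A$ is positive definite. Then $\widehat A$ is a non-symmetric matrix with positive determinant. The previous steps and Lemma 3.1 finish the proof. □

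A self-adjoint operator with a negative eigenvalue is never scalable. For such operators we use a cubic that carries the path past two negative eigenvalues at once.

**Example 3.3.** For $y=(u,v)\in\mathbb R^2$ let
$$\beta(u,v)=v\,(2u^2+2v^2-u-1),\qquad G(y,r)=\nabla\beta(y)-ry .$$
We have $\beta_u=v(4u-1)$. On the circle $u^2+v^2=u$ we also have $\beta_v=(1-u)(4u-1)$. It follows that $G$ vanishes along the curve
$$y(p)=\frac{(1,-p)}{1+p^2},\qquad r(p)=\frac{p(p^2-3)}{1+p^2},\qquad p\in\mathbb R. \tag{3.2}$$
Along it, $y$ travels once around that circle while $r$ goes from $-\infty$ to $+\infty$. The derivative
$$r'(p)=\frac{p^4+6p^2-3}{(1+p^2)^2}$$
has exactly two real zeros, and both are simple.

Moreover, $G'$ is surjective along (3.2). Its range contains $\partial_rG=-y\ne0$. In addition,
$$uG_2-vG_1=(u^2+v^2-u)(1+2u)$$
has nonzero gradient on the circle, where $u\ge0$. Hence the range also contains a vector that is not parallel to $y$.

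**Lemma 3.4.** *If $A$ is self-adjoint and invertible with Morse index $2k$, there is a regularizer $\rho$ for which (3.1) has a regular arc with exactly $2k$ turning points, all simple.*

*Proof.* For an isomorphism $R$, replacing $(\rho,A)$ by $(\rho\circ R,R^*AR)$ gives an equivalent problem. We may therefore assume that $T$ is an orthogonal sum of invariant subspaces $T_+,T_1,\dots,T_k$, where $A$ is positive definite on $T_+$ and equals $-I$ on each plane $T_j$.

Let $\widetilde\beta$ be a smooth compactly supported function that equals $\beta$ on the disc of radius $2$. Choose $C$ larger than $\sup\|\nabla^2\widetilde\beta\|$ and than the absolute values of the two critical values of $r$. Put $c_j=3jC$ and
$$\rho(y)=\tfrac12\|y_+\|^2+\sum_{j=1}^k\Big(\tfrac{c_j}{2}\|y_j\|^2+\widetilde\beta(y_j)\Big).$$
This is a regularizer. For $0\le s<1$ and $t=s/(1-s)$, the equation $\Theta=0$ reads
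$$y_+=0,\qquad \nabla\widetilde\beta(y_j)=(t-c_j)y_j\quad(j=1,\dots,k).$$

If $|t-c_j|\ge C$, the contraction principle shows that the $j$th equation has a unique solution. Its derivative in $y_j$ is invertible, so this solution is smooth in $t$. By uniqueness, it lies on (3.2) with $r=t-c_j$.

The intervals $[c_j-C,c_j+C]$ are disjoint subsets of $(0,\infty)$. Outside them, let $t$ increase and follow the unique solution. In the $j$th interval, follow $y_j=y(p)$, $t=c_j+r(p)$, while the other components follow their unique solutions. This defines a smooth embedded curve with $2k$ simple turning points. By Example 3.3, $\Theta'$ is surjective with one-dimensional kernel along it.

As $s\to1$ we have $y\to0$. Since $\partial_y\Theta(0,1)=A$ is invertible, the curve extends smoothly to $(0,1)$. At $s=0$, the derivative $\partial_y\Theta=\nabla^2\rho$ is invertible as well. □

## 4. The regularized barrier method

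From now on $B(x)=-\sum_i\ln(-h_i(x))$ and $\mu$ is a regularizer on $E$. With $s=1/(1+\tau)$, problem (1.2) is equivalent to
$$\Phi(x,s):=(1-s)\nabla\widetilde B(x)+sF(x)=0,\qquad x\in D^0 .$$
To include $s=1$, we introduce $\lambda_i=-(1-s)/h_i(x)$ and write this equation as $\Psi=0$, where
$$\Psi(x,\lambda,s)=\begin{pmatrix}(1-s)\nabla\mu(x)+sF(x)+\sum_i\lambda_i\nabla h_i(x)\\[2pt] \big(-\lambda_ih_i(x)-(1-s)\big)_{i=1}^m\end{pmatrix}. \tag{4.1}$$
At $s=1$ this is (2.1). At $s=0$ there is exactly one zero with $x\in D^0$, given by the minimizer of $\widetilde B$. We call it the *starting point*.

We say that $\mu$ *leads to* a regular solution $x^*$ if $\Psi$ has a regular arc from the starting point to $(x^*,\lambda^*,1)$. Since $\lambda_ih_i\ne0$ for $s<1$, this arc stays in $D^0$ before its end. It is thus the central path. By Lemma 2.1, it persists under small perturbations of the data and of $\mu$.

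Put $N\nu=\sum_i\nu_i\nabla h_i(x)$, $\Lambda=\operatorname{diag}(\lambda_i)$, and
$$L=(1-s)\nabla^2\mu+sF'+\sum_i\lambda_i\nabla^2h_i,\qquad M=\partial_{(x,\lambda)}\Psi=\begin{pmatrix}L&N\\-\Lambda N^*&\operatorname{diag}(-h_i)\end{pmatrix}.$$
At a zero with $s<1$, eliminating the last block of $M$ gives
$$J=\partial_x\Phi=L+N\operatorname{diag}(-\lambda_i/h_i)N^*. \tag{4.2}$$

The first lemma is the classical orientation argument [1, 6], adapted to our setting.

**Lemma 4.1.** *Let* **(B1)** *and* **(B2)** *hold. Then $\operatorname{sgn}M=1$ at the starting point, and $\operatorname{sgn}M=\operatorname{ind}(x^*)$ at $(x^*,\lambda^*,1)$ for every regular solution $x^*$.*

*Consider also a compact smooth arc of zeros of $\Psi$ in $D\times\mathbb R^m_+\times[0,1]$ along which $\Psi'$ is surjective. There is a constant $e\in\{-1,1\}$ such that $\operatorname{sign}\dot s=e\operatorname{sgn}M$ along this arc.*

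*Proof.* At the starting point, multiplying the last block row of $M$ by $\Lambda^{-1}$ gives a positive definite operator. Hence $\operatorname{sgn}M=1$.

At $(x^*,\lambda^*,1)$, eliminate a closed subspace of finite codimension in $T$ on which $A$ is positive definite. Order the remaining variables as follows: the rest of $T$, then $T^\perp$, the active multipliers, and the inactive multipliers. We obtain
$$\widehat M=\begin{pmatrix}\widehat A&*&0&*\\ *&*&N_{\mathcal I}&*\\ 0&-\Lambda_{\mathcal I}N_{\mathcal I}^*&0&0\\ 0&0&0&\operatorname{diag}(-h_i)_{i\notin\mathcal I}\end{pmatrix},$$
where $N_{\mathcal I}$ is square and invertible. The determinant is
$$\det\widehat A\cdot\det(\Lambda_{\mathcal I}N_{\mathcal I}^*N_{\mathcal I})\cdot\prod_{i\notin\mathcal I}(-h_i),$$
whose sign is $\operatorname{sgn}A$.

Along the arc, $M$ is Gårding by **(B2)**. By compactness, one subspace $X_0$ serves at all its points. Write $z=(x,\lambda)$ and eliminate the $X_0$-component from $M\dot z+\dot s\,\partial_s\Psi=0$. This leaves a finite system
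$$\widehat M\dot z_1+\dot s\,\widehat b=0,$$
where $(\widehat M,\widehat b)$ is continuous and of full row rank, and $(\dot z_1,\dot s)\ne0$. The signed maximal minors form a continuous nonzero kernel vector whose last entry is $\det\widehat M$. The vector $(\dot z_1,\dot s)$ is a continuous nonzero multiple of it, which proves the claim. □

Next we transfer the arcs of Section 3 to the constrained nonlinear problem.

**Lemma 4.2.** *Let* **(B1)** *and* **(B2)** *hold, and let $x^*$ be a regular solution with reduced Jacobian $A$. Suppose that, for a regularizer $\rho$ on $T$, the map (3.1) has a regular arc whose turning points are simple. Then some regularizer $\mu$ leads to $x^*$ with the same number of turning points. If $\rho$ is quadratic, so is $\mu$.*

*Proof.* *Step 1.* Extend $\rho$ to $E$ by $\widetilde\rho(y)=\rho(Py)+\frac12\|y-Py\|^2$. Fix $\delta>0$ so small that $\widetilde\rho(y)-\frac\delta2\langle Qy,y\rangle$ is still a regularizer. For $\varepsilon>0$, define a regularizer $\mu_\varepsilon$ by
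$$\mu_\varepsilon(x^*+\varepsilon y)=\varepsilon\delta\langle F(x^*),y\rangle+\varepsilon^2\Big(\widetilde\rho(y)-\tfrac\delta2\langle Qy,y\rangle\Big). \tag{4.3}$$
Its gradient at $x^*+\varepsilon y$ is $\delta F(x^*)+\varepsilon(\nabla\widetilde\rho(y)-\delta Qy)$.

Let $\Psi_\varepsilon$ be the map (4.1) with $\mu_\varepsilon$ in place of $\mu$, and with last components $-\lambda_ih_i(x)-\varepsilon^2(1-s)$. Substitute
$$x=x^*+\varepsilon y,\qquad \lambda=a(s)\lambda^*+\varepsilon\nu,\qquad a(s)=s+\delta(1-s).$$
The terms of order zero cancel by (2.1). By Taylor's formula, $\varepsilon^{-1}\Psi_\varepsilon$ converges in $C^2$, on bounded sets of $(y,\nu,s)$, to the map with components
$$\begin{gathered}(1-s)\nabla\widetilde\rho(y)+s(F'(x^*)+Q)y+\sum_i\nu_i\nabla h_i(x^*),\\ -a(s)\lambda_i^*\langle\nabla h_i(x^*),y\rangle\quad(i\in\mathcal I),\qquad\qquad -\nu_ih_i(x^*)\quad(i\notin\mathcal I).\end{gathered} \tag{4.4}$$

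*Step 2.* For $s\in[0,1]$, the second line of (4.4) is an invertible linear function of $y-Py$ and the inactive $\nu_i$. It forces these variables to vanish. The $T^\perp$-component of the first line then determines the active $\nu_i$, again through an invertible linear map. The $T$-component is (3.1). Thus the given arc lifts to a regular arc of (4.4) ending at $(0,0,1)$.

By Lemma 2.1, for small $\varepsilon$ the map $\Psi_\varepsilon$ has a regular arc that ends at $(x^*,\lambda^*,1)$ and has the same number of turning points. On this arc, $\lambda_i>0$ for $i\in\mathcal I$ and $h_i(x)<0$ for $i\notin\mathcal I$. The equations $-\lambda_ih_i=\varepsilon^2(1-s)$ then give $x\in D^0$ and $\lambda>0$ whenever $s<1$.

*Step 3.* Fix such an $\varepsilon$, and put $\mu=\varepsilon^{-2}\mu_\varepsilon$ and $w=s+\varepsilon^2(1-s)$. The map (4.1) for this $\mu$ satisfies
$$\Psi(x,\lambda/w,s/w)=\Psi_\varepsilon(x,\lambda,s)/w .$$
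Since $s\mapsto s/w$ is an increasing diffeomorphism of $[0,1]$, we obtain the required arc. □

The main result now follows.

**Theorem 4.3.** *Let* **(B1)** *and* **(B2)** *hold, and let $x^*$ be a regular solution of EP (1.1) with reduced Jacobian $A$. Then:*

(i) *some regularizer leads to $x^*$ if and only if $\operatorname{ind}(x^*)=+1$;*

(ii) *if $A$ is positive definite, or if $\operatorname{ind}(x^*)=+1$ and $A$ is not self-adjoint, then a quadratic regularizer leads to $x^*$ without turning points;*

(iii) *if $A$ is self-adjoint with Morse index $2k$, then some regularizer leads to $x^*$ with exactly $2k$ turning points. If, in addition, $F'(x)$ is self-adjoint for all $x\in D$, no regularizer leads to $x^*$ with fewer.*

*Proof.* On a regular arc, $\dot s>0$ at both ends. Lemma 4.1 therefore gives the necessity in (i). Lemmas 3.2, 3.4 and 4.2 give (ii) and the first assertion of (iii). These cases cover all solutions of index $+1$, so (i) follows.

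For the last assertion, consider an arc leading to $x^*$ with finitely many turning points. For $s<1$, the operator $J$ in (4.2) is self-adjoint and Gårding, and its kernel is isomorphic to $\ker M$. If $Mz=0$, then $(z,0)$ is tangent to the arc. So $J$ is invertible except at turning points, where its kernel has dimension one. Its Morse index is therefore constant between turning points and changes by at most one across each of them.

At the start, this index is zero. Near the end, project the negative subspace of $A$ orthogonally onto
$$\{y:\langle\nabla h_i(x),y\rangle=0\ \ \forall i\in\mathcal I\}.$$
These projections converge in norm to $P$. On their ranges the active terms of (4.2) vanish, while the inactive terms tend to zero and $L\to F'(x^*)+Q$. Hence $J$ is negative definite on a subspace of dimension $2k$. There are thus at least $2k$ turning points. □

For example, let $\phi(x,y)=\langle\nabla f(x),y-x\rangle$ in even dimension. The central path for *minimizing* $f$ can then end at any prescribed nondegenerate interior local *maximum* of $f$, and this behavior persists under small perturbations.

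For the next statement, regularizers carry the $C^3$ topology on a fixed ball that contains $D$ in its interior.

**Corollary 4.4.** *Let* **(B1)** *hold, let $E$ be finite-dimensional and $D$ bounded, and let all solutions be regular. Then:*

(i) *the regularizers leading to a given solution of index $+1$ form a nonempty open set;*

(ii) *for every regularizer $\mu$ and almost every $v\in E$, the regularizer $\mu+\langle v,\cdot\rangle$ leads to a solution, and arcs of its system (4.1) join the remaining solutions in pairs of opposite index;*

(iii) *the solution reached is independent of the regularizer if and only if EP (1.1) has a unique solution.*

*Proof.* Assertion (i) follows from Theorem 4.3 and Lemma 2.1.

For (ii) we use the standard argument of [5]. By Sard's theorem, almost every $-v$ is a regular value of $(x,t)\mapsto\nabla\widetilde B(x)+tF(x)$. Consider the zeros of the corresponding $\Psi$ in $D\times\mathbb R_+^m\times[0,1]$. For a fixed $\bar x\in D^0$, convexity gives
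$$\sum_i\lambda_i(-h_i(\bar x))\le m(1-s)+\big\langle(1-s)(\nabla\mu(x)+v)+sF(x),\,\bar x-x\big\rangle ,$$
so the multipliers are bounded. The zeros thus form a compact one-dimensional manifold. Its boundary consists of the starting point and the points $(x^*,\lambda^*,1)$. If an arc has both ends at $s=1$, then $\dot s$ has opposite signs there, and the two indices are opposite by Lemma 4.1.

By (ii), the solutions of index $+1$ outnumber those of index $-1$ by one. Together with (i), this proves (iii). □

In this setting, every solution is therefore reached by at most two barrier arcs: a central path, followed if necessary by an arc from (ii).

## 5. The separable barrier method

In a game, it is natural to require that $\mu$ be *separable*, that is, a sum of functions of the individual players' variables. Problem (1.2) is then again a game, in which each player pays a convex cost depending only on that player's strategy.

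Consider first a finite two-player game. Here $E=E_1\times E_2$, the set $D$ is the product of the two simplices in affine coordinates, and the functions $-h_i$ are the probabilities of the pure strategies. We take $\phi(x,y)=\langle F(x),y-x\rangle$, where $F(x)=(F_1(x_2),F_2(x_1))$ lists the negatives of the players' payoff gradients. The solutions of (1.1) are the Nash equilibria.

**Theorem 5.1.** *Let $x^*$ be a regular equilibrium of a finite two-player game. Some regularizer of the form $\mu_1(x_1)+\mu_2(x_2)$ leads to $x^*$ if and only if $\operatorname{ind}(x^*)=+1$.*

*Proof.* Only sufficiency needs proof. We have $T=T_1\times T_2$ and
$$A=\begin{pmatrix}0&A_{12}\\A_{21}&0\end{pmatrix}.$$
Since $A$ is invertible, both blocks are square and invertible. The matrix $C=-A_{21}A_{12}$ satisfies $\det C=\det A>0$. Section 3 provides a regularizer $\rho_2$ on $T_2$ such that (3.1) for the pair $(\rho_2,C)$ has a regular arc with only simple turning points.

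Put $\rho(y)=\frac12\|y_1\|^2+\rho_2(y_2)$. With $t=s/(1-s)$, the zeros of (3.1) for $(\rho,A)$ are given by
$$y_1=-tA_{12}y_2,\qquad \nabla\rho_2(y_2)+t^2Cy_2=0 .$$
For $0<s<1$, the change of parameter $t\mapsto t^2$ transfers the arc for $(\rho_2,C)$ to this system.

As $s\to0$, the new curve tends to $(0,\operatorname{argmin}\rho_2)$. As $s\to1$, we have $y_2\to0$ and $y_1=-t^{-1}A_{21}^{-1}\nabla\rho_2(y_2)\to0$. At both limits $\partial_y\Theta$ is invertible, so the closure of the curve is a regular arc. Now apply Lemma 4.2. Since $Q=0$ and $\widetilde\rho$ is separable, the function (4.3) is separable. □

For scalar strategies with strategic complements, the answer is different. We use the following condition.

**(C)** *$E=\mathbb R^n$, the set $D=\prod_i[a_i,b_i]$ is described by its $2n$ affine bounds, and $\partial F_i/\partial x_j\le0$ on $D$ whenever $i\ne j$.*

Under **(C)**, $A$ is the principal submatrix of $F'(x^*)$ on the coordinates with $a_i<x_i^*<b_i$. We call a regular solution *stable* if all eigenvalues of $A$ have positive real part.

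Let $\kappa(J)$ denote the least real part of an eigenvalue of a matrix $J$. We need the following consequences of the Perron–Frobenius theorem [3]. If the off-diagonal entries of $J$ are nonpositive, then $\kappa(J)$ is an eigenvalue, and $\kappa$ does not decrease on passing to a principal submatrix. If they are negative, then:

- $\kappa(J)$ is simple and has a strictly positive eigenvector;
- every other eigenvalue has a larger real part and has no nonnegative eigenvector.

**Theorem 5.2.** *Let* **(B1)** *and* **(C)** *hold, and let $x^*$ be a regular solution. Some regularizer of the form $\sum_i\mu_i(x_i)$ leads to $x^*$ if and only if $x^*$ is stable.*

*Proof.* If $x^*$ is stable, then $A+\tau I$ is invertible for all $\tau\ge0$. Lemma 4.2 with $\rho=\frac12\|\cdot\|^2$ gives a separable regularizer.

Conversely, suppose that a separable $\mu$ leads to $x^*$. We may assume that $T\ne\{0\}$. It suffices to prove $\kappa(A)\ge0$, since $\kappa(A)$ is an eigenvalue of the invertible matrix $A$.

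*Step 1.* Replace $F_i$ by $F_i-\varepsilon\sum_{j\ne i}(x_j-x_j^*)$. By Lemma 2.1, $\mu$ still leads to $x^*$ for small $\varepsilon>0$. Since $\kappa$ is continuous, we may thus assume that the inequalities in **(C)** are strict. As $\nabla^2\widetilde B$ is diagonal, $\partial_x\Phi$ then has negative off-diagonal entries for $s>0$.

Write $J(\ell)$ for this matrix along the arc, and put $\kappa(\ell)=\kappa(J(\ell))$. We have $\kappa(0)>0$. By Lemma 4.1 and (4.2),
$$\operatorname{sign}\dot s(\ell)=\operatorname{sign}\det J(\ell)\qquad(\ell<1). \tag{5.1}$$
For all $b<1$ close enough to $1$, we have $\dot s(b)>0$ and $s(\ell)<s(b)$ for $\ell<b$. Fix such a $b$. We shall show that $\kappa(b)>0$.

*Step 2.* On the triangle $\Delta=\{0\le\ell\le\ell'\le b\}$ define
$$g=\frac{s(\ell')-s(\ell)}{\ell'-\ell},\qquad w=\frac{x(\ell')-x(\ell)}{\ell'-\ell},$$
using derivatives on the diagonal. These functions are smooth. We have $(w,g)\ne0$, because $\ell\mapsto(x(\ell),s(\ell))$ is an embedding. Also $g>0$ on the two sides $\ell=0$ and $\ell'=b$.

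Let $Z=\{g=0\}$. At a point of $Z$, both $x(\ell)$ and $x(\ell')$ solve $\Phi(\cdot,s)=0$ for the same $s>0$. Hence $\overline Jw=0$, where $\overline J$ is the average of $\partial_x\Phi(\cdot,s)$ over the segment joining them. On the diagonal, the same identity follows by differentiating along the arc. The matrix $\overline J$ has negative off-diagonal entries.

Let $Z_1\subseteq Z$ be the set where $w\ge0$ or $w\le0$ componentwise. It is closed. At each of its points, $w$ is a nonzero multiple of the positive eigenvector of $\overline J$, so no component of $w$ vanishes. Therefore $Z_1$ is also open in $Z$.

A diagonal point $(\ell,\ell)$ lies in $Z_1$ if and only if $\kappa(\ell)=0$. Indeed, a kernel vector of one sign forces $\kappa(\ell)=0$. Conversely, if $\kappa(\ell)=0$, then $\dot s(\ell)=0$ by (5.1), and $\dot x(\ell)$ is a multiple of the positive eigenvector.

Near such a point, all the other eigenvalues of $J$ have positive real part. So (5.1) gives
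$$\operatorname{sign}g(\ell,\ell)=\operatorname{sign}\kappa(\ell) \tag{5.2}$$
on a neighborhood of it in the diagonal.

*Step 3.* Choose a relatively open set $U\subset\Delta$ containing $Z_1$. Take it so small that its closure avoids $Z\setminus Z_1$ and the two sides, and that (5.2) holds at the diagonal points of its closure. Then $|g|>c$ on the relative boundary of $U$, for some $c>0$.

Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,-c]$ and $\theta=1$ on $[c,\infty)$. Define $\omega=d(\theta\circ g)$ on $U$, and $\omega=0$ elsewhere. This is a smooth closed $1$-form on $\Delta$, and it vanishes on the two sides. By Stokes' theorem, its integral along the diagonal is zero.

On $[0,b]$ define
$$q(\ell)=\begin{cases}\theta(g(\ell,\ell)),&(\ell,\ell)\in U,\\ 1,&(\ell,\ell)\notin U\text{ and }\kappa(\ell)>0,\\ 0,&(\ell,\ell)\notin U\text{ and }\kappa(\ell)<0.\end{cases}$$
These cases are exhaustive by Step 2. By (5.2), $q$ is locally constant near the boundary of $U$. Thus $q$ is smooth, and $dq$ is the restriction of $\omega$ to the diagonal. It follows that $q(b)=q(0)=1$, which means that $\kappa(b)>0$.

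The principal submatrix of $J(b)$ on the free coordinates of $x^*$ therefore has positive $\kappa$. It converges to $A$ as $b\to1$. Hence $\kappa(A)\ge0$. □

Consider a game satisfying **(C)** in which every player has two actions and $x_i$ is the probability of the second. Then $A$ has zero trace. By Theorem 5.2, the regular equilibria reached by separable regularizers are exactly the strict pure ones.

**Example 5.3.** Four players with two actions each are grouped into the pairs $\{1,2\}$ and $\{3,4\}$. A player earns $3$ for matching the partner's action and $1$ for matching that of each other player. Then
$$F(x)=-W(2x-\mathbf 1),\qquad W=\begin{pmatrix}0&3&1&1\\3&0&1&1\\1&1&0&3\\1&1&3&0\end{pmatrix}.$$
The eigenvalues of $W$ are $5,1,-3,-3$, so $x^*=\frac12\mathbf 1$ is a regular equilibrium of index $+1$. Some regularizer leads to it by Theorem 4.3, but no separable one does by Theorem 5.2. The inequalities in **(C)** are strict, so the same holds for the nearby equilibrium of every sufficiently close game.

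## 6. Comparison with other results

The theorems of [4] apply to nonsmooth data in reflexive spaces and show that weak limit points are solutions. Theorem 4.3 needs smoothness and a Hilbert structure, and it identifies exactly which regular solutions the central path can reach. It uses no coercivity at infinity, because the paths constructed stay near $x^*$.

Logarithmic barrier paths for games appear in Harsanyi [10]. Generic paths to some solution are studied in [5] and, for variational inequalities, in [12, 15]. The necessity in Theorem 4.3(i) and the pairing in Corollary 4.4(ii) are classical. So is the fact behind the lower bound in Theorem 4.3(iii), that the Morse index changes by at most one at a time along a regular path [11]. To our knowledge, the existence assertions of Theorem 4.3 and the characterizations in Section 5 are new.

Balthasar [2] found generic two-player coordination games whose completely mixed equilibrium has index $+1$ but is generically missed by the van den Elzen–Talman algorithm, which implements linear tracing. Theorem 5.1 shows that no such gap occurs when the players' convex costs may be chosen freely. Another characterization of index $+1$ makes a regular equilibrium unique by adding strategies [9, 13]. That construction enlarges the game, whereas ours keeps it fixed.

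Echenique and Edlin [7] showed that mixed equilibria are unstable for learning dynamics in games of strict complements. Such instability does not by itself exclude an end point of the central path, as Theorem 4.3 shows. The proof of Theorem 5.2 therefore needs a global argument. It combines Perron–Frobenius theory with the device, familiar from the mountain-climbing problem [16], of studying pairs of points at equal height on a curve.

Non-quadratic regularizers cannot be avoided in Theorem 4.3(i). Take $E=\mathbb R^2$, no constraints, and $F(x)=-x$, so that $0$ has index $+1$. For a quadratic $\mu$, the affine map $\Phi(\cdot,s)$ has a singular linear part at some $s\in(0,1)$. Its zero set is then empty or an unbounded affine subspace. No regular arc, being a compact component, can pass through that value of $s$.

Finally, our regularizers depend on the target solution. The theorems describe the range of the method and give no complexity bound. They do not cover degenerate solutions. They also leave open the least number of turning points when $A$ is self-adjoint but $F'$ is not self-adjoint throughout $D$.
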